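\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cOS}{{\mathcal O}_{\mathcal S}}
\newcommand{\conv}{\textup{co}}
\newcommand{\cone}{\textup{cone}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Projection Argument for the Affine Obstruction to Reach Control with $n-1$ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ornik and Broucke identified an obstruction to solving the Reach Control Problem by affine feedback, and determined when it occurs in dimensions two and three. Their main theorem, on three-dimensional systems with two independent inputs, rests on a case analysis of the plane sections of a tetrahedron. This paper replaces that analysis by one formula: the required vector field is either constant or the negative of a linear projection along an edge of the simplex. The argument applies in every dimension $n\geq 2$ to systems with $n-1$ independent inputs. Together with a short converse, it determines exactly when the obstruction occurs for such systems.
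\end{abstract}

\section{Introduction}

In the Reach Control Problem (RCP), one seeks a feedback that makes every trajectory starting in a simplex leave it in finite time through a prescribed facet. The problem goes back to \cite{HabVan01}, and its present form to \cite{Habetal06,RosBro06}. Ornik and Broucke \cite{OB} isolated a necessary condition for its solvability by affine feedback. This paper gives a short proof of their main theorem on that condition.

Let $\cS=\conv\{v_0,\ldots,v_n\}\subseteq\RR^n$ be a simplex of dimension $n\geq 2$. Write $\cF_j$ for the facet opposite $v_j$ and $h_j$ for an outward normal to it. Trajectories of the system
\begin{equation}
\dot x=Ax+Bu+a
\end{equation}
are required to exit through $\cF_0$. Let $\cB$ be the image of $B$, and put
$$
\cO=\{x\in\RR^n ~|~ Ax+a\in\cB\},\qquad \cOS=\cS\cap\cO .
$$
The affine space $\cO$ consists of the states that some input turns into an equilibrium. We assume throughout that $\cOS\neq\emptyset$. Since no facet other than $\cF_0$ may be crossed, the velocity at $x\in\cS$ has to lie in the cone
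\begin{equation}
\label{cone}
\cC(x)=\{y\in\RR^n ~|~ h_j\cdot y\leq 0 \textrm{ for every } j\in\{1,\ldots,n\} \textrm{ with } x\in\cF_j\}.
\end{equation}
On $\cOS$ the velocity also lies in $\cB$, and it must not vanish. An affine feedback can therefore solve the RCP only if the following question has an affirmative answer.

\begin{problem}[{\cite[Problem 2]{OB}}]
\label{proa}
Is there an affine map $f:\cOS\to\cB$ with $0\neq f(x)\in\cC(x)$ at every $x\in\cOS$?
\end{problem}

A negative answer is called an \emph{affine obstruction}. The main theorem of Ornik and Broucke \cite[Theorem 16]{OB} concerns $n=3$, $\dim\cOS=\dim\cB=2$ and $v_0\notin\cOS$. It says that there is no obstruction, provided that $\cOS$ is not a triangle $\conv\{o_1,o_2,o_3\}$ with $o_i\in(v_0,v_i]$. Their proof lists the possible shapes of $\cOS$, selects independent vectors at two of its vertices by a rank computation, and interpolates. For a quadrilateral, the vectors are then rescaled and perturbed, in several subcases, to meet the constraint at the fourth vertex.

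Necessary and sufficient conditions for the affine obstruction in general, and conditions in the form of linear inequalities for two inputs, were later given in \cite{MOB16}. The analogous problem for continuous maps is characterized in \cite{OrnBro15} for two inputs and in \cite{OrnBro17} in general. Our account of these three papers is based on their abstracts, and none of their results is used below.

Our proof does not determine the shape of $\cOS$. The hypotheses force $\cOS$ to miss some edge $[v_0,v_k]$. Take $v_0$ as the origin. If $\cB$ meets $\cF_0$, a constant map solves Problem~\ref{proa}. Otherwise, the negative of the projection onto $\cB$ along $v_k$ solves it. The closest earlier idea that we know of is due to Lin and Broucke \cite[proof of Theorem 3.5]{LinBro09}. In constructing open-loop controls for systems with $n-1$ inputs, they work with a normal to $\cB$, and at a point $x\in\cO$ they choose a velocity $y-x$ with $y\in(x+\cB)\setminus\cO$ in the polytope. We choose $y$ on the ray from $v_0$ through $v_k$, which makes it depend linearly on $x$.

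Section~\ref{prel} fixes coordinates and records two elementary lemmas. Section~\ref{aff} solves Problem~\ref{proa} for $\dim\cB=1$ and $\dim\cB=n-1$. The theorem of Ornik and Broucke appears there as Theorem~\ref{main}. Its whole proof consists of formula \eqref{coord}, Lemma~\ref{edges} and Theorem~\ref{miss}. The other results are included to recover the rest of the solution for $n=2,3$.

\section{Preliminaries}
\label{prel}

From now on we translate the state so that $v_0=0$. Then $v_1,\ldots,v_n$ is a basis of $\RR^n$, and we write $y_1,\ldots,y_n$ for the coordinates of a vector $y$ in this basis. Thus $\cS=\{x ~|~ x_1,\ldots,x_n\geq 0,\ \sum_j x_j\leq 1\}$. For $j\geq 1$, the facet $\cF_j$ is the part of $\cS$ where $x_j=0$, and $h_j\cdot y$ is a negative multiple of $y_j$. Hence \eqref{cone} reads
\begin{equation}
\label{coord}
\cC(x)=\{y\in\RR^n ~|~ y_j\geq 0 \textrm{ whenever } x_j=0\}.
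\end{equation}
In particular, every $\cC(x)$ contains the nonnegative orthant, and therefore contains $\cS$.

The first lemma describes the excluded triangles in terms of the edges at $v_0$.

\begin{lemma}
\label{edges}
Suppose that $v_0\notin\cOS$ and that $o_i\in\cOS\cap[v_0,v_i]$ for $i=1,\ldots,n$. Then $o_i\in(v_0,v_i]$ for all $i$, and $\cOS=\conv\{o_1,\ldots,o_n\}$.
\end{lemma}

\begin{proof}
As $v_0\notin\cOS$, each $o_i$ is a positive multiple of $v_i$. So any $x\in\cOS$ equals $\sum_i t_io_i$ for some $t_i\geq 0$. If $t=\sum_i t_i$ were different from $1$, then $v_0=0=(x-\sum_i t_io_i)/(1-t)$ would be an affine combination of points of $\cO$, and would lie in $\cOS$. Hence $t=1$ and $x\in\conv\{o_1,\ldots,o_n\}$. The reverse inclusion holds because $\cOS$ is convex.
\end{proof}

Following \cite{OB}, we write $\cone(\cOS)=\bigcap_{x\in\cOS}\cC(x)$. The second lemma is their sufficient condition \cite[Lemma 7]{OB}.

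\begin{lemma}
\label{suf}
Problem~\ref{proa} has an affirmative answer whenever
\begin{equation}
\label{cc}
\cB\cap\cone(\cOS)\neq\{0\}.
\end{equation}
\end{lemma}

\begin{proof}
Take $f$ constant, equal to a nonzero vector of this intersection.
\end{proof}

\section{Affine Obstruction}
\label{aff}

We divide the discussion by the dimension of $\cB$. The first two cases are ones in which \eqref{cc} is also necessary. The last case, in Section~\ref{secmiss}, contains the main argument and does not depend on them.

\subsection{$\dim\cB=1$}

This case is known. We recall the argument, which is attributed in \cite{OB} to \cite{SemBro14}.

\begin{lemma}
\label{one}
For $\dim\cB=1$, Problem~\ref{proa} has an affirmative answer if and only if \eqref{cc} holds.
\end{lemma}

\begin{proof}
If $f$ is a solution, then $f(\cOS)$ is a convex subset of the line $\cB$ that avoids $0$. All values of $f$ are therefore positive multiples of one vector $b\neq 0$, and $b\in\cB\cap\cC(x)$ for every $x\in\cOS$. The converse is Lemma~\ref{suf}.
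\end{proof}

\subsection{$\dim\cB=n-1$}

\subsubsection{$\cOS$ meets every edge at $v_0$}

This case covers both $v_0\in\cOS$ and the simplices of Lemma~\ref{edges}. For $n=3$, the latter are treated in \cite[Theorem 15]{OB} by Sperner's lemma, with an argument that also applies to continuous maps. For affine maps, which are our only concern, it is enough to split a linear dependence by signs, as in the usual proof of Radon's theorem.

\begin{theorem}
\label{meet}
Suppose that $\dim\cB=n-1$ and that $\cOS$ meets $[v_0,v_i]$ for each $i=1,\ldots,n$. Then Problem~\ref{proa} has an affirmative answer if and only if \eqref{cc} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{suf}, only necessity needs proof. Let $f$ be a solution, and choose $o_i\in\cOS\cap[v_0,v_i]$. By \eqref{coord}, $f(o_i)_j\geq 0$ for $j\neq i$. The $n$ vectors $f(o_i)$ lie in $\cB$, so they satisfy a nontrivial relation $\sum_i c_if(o_i)=0$. After multiplying it by a nonzero scalar, we may assume that $P=\{i ~|~ c_i>0\}$ is nonempty and $\sum_{i\in P}c_i=1$. Then $x=\sum_{i\in P}c_io_i$ lies in $\cOS$, and
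$$
f(x)=\sum_{i\in P}c_if(o_i)=\sum_{i\notin P}|c_i|f(o_i).
$$
The first sum shows that $f(x)_j\geq 0$ for $j\notin P$, and the second shows it for $j\in P$. So the nonzero vector $f(x)\in\cB$ lies in the nonnegative orthant, and hence in $\cone(\cOS)$.
\end{proof}

\subsubsection{$\cOS$ misses an edge at $v_0$}
\label{secmiss}

\begin{theorem}
\label{miss}
Suppose that $\dim\cB=n-1$ and that $\cOS\cap[v_0,v_k]=\emptyset$ for some $k\in\{1,\ldots,n\}$. Then Problem~\ref{proa} has an affirmative answer.
\end{theorem}

\begin{proof}
If $\cB$ contains a point $b\in\cF_0$, then $b$ is nonzero and has nonnegative coordinates, so by \eqref{coord} the constant map $f=b$ is a solution.

Otherwise $v_k\notin\cB$, and there is a linear functional $\beta$ with kernel $\cB$ and $\beta(v_k)=1$. It has no zero on the convex set $\cF_0\ni v_k$, so it is positive on $\cF_0$, and hence nonnegative on $\cS=\conv(\{0\}\cup\cF_0)$. Define the linear map
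\begin{equation}
\label{formula}
f(x)=\beta(x)\,v_k-x .
\end{equation}
For $x\in\cOS$ we check the three requirements.
\begin{enumerate}[(i)]
\item We have $\beta(f(x))=\beta(x)-\beta(x)=0$, so $f(x)\in\cB$.
\item If $x_j=0$, then $f(x)_j=\beta(x)(v_k)_j\geq 0$. So $f(x)\in\cC(x)$ by \eqref{coord}.
\item If $f(x)$ were zero, $x$ would lie in $\cS\cap\RR v_k=[v_0,v_k]$, which $\cOS$ misses. So $f(x)\neq 0$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The map \eqref{formula} cannot always be replaced by a constant one. Let $n=3$, $\cB=\{y ~|~ y_1+y_2+y_3=0\}$ and $Ax+a=(x_2+x_3-\frac12)v_1$. Then $\cOS$ is the quadrilateral $\{x\in\cS ~|~ x_2+x_3=\frac12\}$. It meets $\cF_1$, $\cF_2$ and $\cF_3$, so $\cone(\cOS)$ is the nonnegative orthant and \eqref{cc} fails. It misses $[v_0,v_1]$, however, and \eqref{formula} gives the solution $f(x)=(x_2+x_3,-x_2,-x_3)$.
\end{remark}

We now obtain the main theorem. The statement in \cite[Theorem 16]{OB} is its special case $n=3$, $\dim\cOS=2$.

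\begin{theorem}
\label{main}
Suppose that $\dim\cB=n-1$, that $v_0\notin\cOS$, and that $\cOS$ is not of the form $\conv\{o_1,\ldots,o_n\}$ with $o_i\in(v_0,v_i]$ for all $i$. Then Problem~\ref{proa} has an affirmative answer.
\end{theorem}

\begin{proof}
By Lemma~\ref{edges}, $\cOS$ misses some edge $[v_0,v_k]$. Apply Theorem~\ref{miss}.
\end{proof}

Collecting the cases gives a single criterion, which applies in particular to every system with $n=2$ or $n=3$.

\begin{corollary}
Let $\dim\cB\in\{0,1,n-1,n\}$. Problem~\ref{proa} has an affirmative answer if and only if at least one of the following holds:
\begin{enumerate}[(i)]
\item $\cB\cap\cone(\cOS)\neq\{0\}$;
\item $\dim\cB=n-1$, and $\cOS$ misses one of the edges $[v_0,v_1],\ldots,[v_0,v_n]$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\dim\cB=0$, there is no solution and both conditions fail. If $\dim\cB=n$, then (i) holds and Lemma~\ref{suf} applies. The case $\dim\cB=n-1$ follows from Theorems~\ref{meet} and~\ref{miss}, and the case $\dim\cB=1<n-1$ is Lemma~\ref{one}.
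\end{proof}

\end{document}
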